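\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\AMPC}{\ensuremath{\mathsf{AMPC}}}
\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rt}{root}
\DeclareMathOperator{\nm}{name}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Minimum Spanning Forests in $O(\log^* n)$ Adaptive Rounds\\ and Linear Total Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
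\maketitle

\begin{abstract}
We study \emph{minimum spanning forest} (MSF) and \emph{graph connectivity} in the Adaptive Massively Parallel Computation (\AMPC) model, with $O(n^\epsilon)$ space per machine for any constant $0<\epsilon<1$.

We give a randomized algorithm that solves both problems with high probability in $O(\log^* n)$ rounds and optimal total space $O(m+n)$. More generally, it takes $O(k)$ rounds with total space $O(m+n\log^{(k)} n)$, where $\log^{(k)}$ is the $k$-fold logarithm. For MSF, earlier algorithms needed $O(m+n\log^2 n)$ space for constant rounds, or $O(\log\log n)$ rounds for linear space. For connectivity, the best bound with linear space was $2^{O(\log^* n)}$ rounds, with the space bounded in expectation.

For connectivity in forests, we lower the round complexity with linear space from $O(\log^* n)$ to $O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function. Finally, we consider the restricted class of algorithms that move information only along pointers. With linearly many queries per round, such algorithms need $\Omega(\alpha(n))$ rounds even on disjoint cycles.
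\end{abstract}

\section{Introduction}

The \AMPC{} model~\cite{AMPC} adds a distributed hash table to the Massively Parallel Computation (\MPC) model. Whatever the machines write in one round can be read adaptively in the next, so a machine can run a graph search without waiting for a synchronization. An algorithm is judged by its number of rounds and by its total space, which is also its communication per round.

Behnezhad, Dhulipala, Esfandiari, {\L}\k{a}cki, Mirrokni and Schudy~\cite{source} gave an algorithm that finds the minimum spanning forest and the connected components of a graph with $n$ vertices and $m$ edges in $O(1)$ rounds and $O(m+n\log^2 n)$ total space. They asked whether the number of queries can be made linear on sparse graphs as well.

The best progress we know of is by Latypov, {\L}\k{a}cki, Maus and Uitto~\cite{LLMU}. They solve connectivity in $2^{O(k)}$ rounds, each using $O(m+n\log^{(k)} n)$ space in expectation. Linear space thus costs them $2^{O(\log^* n)}$ rounds. On forests they need $O(k)$ rounds with $O(n\log^{(k)} n)$ space. Their theorems do not cover MSF, where the known bound with linear space is still $O(\log\log n)$ rounds~\cite{AMPC}.

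\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|c}
\toprule
\textbf{Problem} & \textbf{Measure} & \textbf{This Paper} & \textbf{Previous Bound}\\
\midrule
MSF & rounds, with linear space & $O(\log^* n)$ & $O(\log\log n)$ \cite{AMPC}\\
MSF & space, with $O(1)$ rounds & $O(m+n\log^{(k)}n)$ & $O(m+n\log^2 n)$ \cite{source}\\
Connectivity & rounds, with linear space & $O(\log^* n)$ & $2^{O(\log^* n)}$ \cite{LLMU}$^\dagger$\\
Forest connectivity & rounds, with linear space & $O(\alpha(n))$ & $O(\log^* n)$ \cite{LLMU}\\
Forest connectivity & space, with $O(1)$ rounds & $O(n\lambda_k(n))$ & $O(n\log^{(k)}n)$ \cite{LLMU}\\
\bottomrule
\end{tabular}
\caption{Randomized \AMPC{} algorithms with $O(n^\epsilon)$ space per machine. Here $k$ is any constant, and $\lambda_k$ is the $k$-th function of the inverse Ackermann hierarchy: $\lambda_1(n)=\Theta(\log n)$, $\lambda_2(n)=\Theta(\log^* n)$, and so on. Our bounds hold with high probability. In the entry marked $\dagger$, the space is bounded in expectation.}
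\label{tab:results}
\end{table}

\subsection{Our Contribution}

Table~\ref{tab:results} compares our algorithms with the earlier ones.

\para{Minimum spanning forest and connectivity.}
Our main result, Theorem~\ref{thm:msf}, solves both problems with high probability in $O(k)$ rounds and $O(m+n\log^{(k)}n)$ total space, for every $1\le k\le\log^* n$. For constant $k$, it replaces the factor $\log^2 n$ of~\cite{source} by any iterated logarithm. Compared with~\cite{LLMU}, it uses exponentially fewer rounds as a function of $k$, extends to MSF, and bounds the space with high probability.

We use three earlier ideas. Contraction by truncated Prim searches comes from~\cite{source}. Growing the space per vertex exponentially from phase to phase, by means of geometrically distributed ranks, comes from~\cite{LLMU}. Discarding edges with the help of a random sample comes from Karger, Klein and Tarjan~\cite{KKT}. If the sample and the filtered graph are both solved recursively, the number of rounds doubles at each level of the recursion. Our algorithm has no recursion. A single pass of searches on the sample finds its exact MSF \emph{after a small set of vertices has been merged}, and the same searches tell us which edges of the whole graph can be set aside for the current phase.

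\para{Forests.}
Theorem~\ref{thm:forest} shows that on forests, $\log^* n$ is not the limit. With high probability, $O(\alpha(n))$ rounds suffice with linear space, and $O(1)$ rounds suffice with, for example, $O(n\log^* n)$ space.

\para{A lower bound for local algorithms.}
Call an algorithm \emph{local} if it reaches a vertex only by following pointers to it. Theorem~\ref{thm:lower} shows that a local algorithm with $O(n)$ queries per round needs $\Omega(\alpha(n))$ rounds to find the components, or a spanning forest, of a union of cycles. Our algorithm for cycles is local and matches this bound. So the question of~\cite{source} cannot be settled in constant rounds by a local algorithm. The lower bound does not apply to unrestricted \AMPC{} algorithms.

\section{Model}\label{sec:model}

We use the \AMPC{} model of~\cite{AMPC,source}. There are $P$ machines, each with $S=\Theta(n^\epsilon)$ words of $O(\log n)$ bits, and the total space is $T=SP$. In round $i$, each machine makes $O(S)$ adaptive queries to a hash table $\mathcal D_{i-1}$ and $O(S)$ writes to a hash table $\mathcal D_i$. Keys, values and edge weights have $O(1)$ words. Data needed later is copied from each table to the next, and counts toward the space.

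The input is a simple graph. The letter $n$ always denotes its number of vertices, which we assume is large enough. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$, for a constant $c$ of our choice. Hidden constants depend only on $\epsilon$ and $c$. Logarithms are to base two. We set $\log^{(0)}n=n$ and $\log^{(k)}n=\max\{1,\log\log^{(k-1)}n\}$, and let $\log^* n$ be the least $k$ with $\log^{(k)}n=1$.

\para{Basic operations.}
For $T\le n^{O(1)}$, sorting and prefix sums on $O(T)$ items take $O(1)$ rounds of \MPC~\cite{GSZ}, and hence of \AMPC. They let us build sorted adjacency arrays, and contract a graph along a vertex labeling while keeping only the lightest of any parallel edges. They also give \emph{batched successor search}: given $O(T)$ records (key, weight, value) and $O(T)$ questions (key, $w$), find for each question the record with that key and the least weight that is at least $w$.

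\para{Load balancing.}
We describe an adaptive round as a set of tasks. Suppose that each task needs $O(S/\log n)$ queries, writes and words of memory, and that together they need $O(T)$. Send each task to an independent uniformly random machine. By a Chernoff bound, every machine has load $O(S)$ w.h.p. It is therefore enough to bound the cost of one task and the total cost.

\section{Connectivity \& Minimum Spanning Forest}\label{sec:msf}

This section proves our main result. Some of the proofs are in Appendices~\ref{apx:msf} and~\ref{apx:light}.

\begin{theorem}\label{thm:msf}
For every $1\le k\le \log^* n$, there is a randomized \AMPC{} algorithm that w.h.p.\ computes the minimum spanning forest and the connected components of a weighted undirected graph in $O(k)$ rounds and total space $O(m+n\log^{(k)}n)$. In particular, $O(\log^* n)$ rounds suffice with total space $O(m+n)$.
\end{theorem}

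We break ties by edge identifiers, so that all weights are distinct. For a graph $H$ and a vertex set $Z$, let $H/Z$ be $H$ with all of $Z$ merged into one vertex, and let $H/\emptyset=H$. Let $F(H,Z)$ be the MSF of $H/Z$, viewed as a forest on the vertices of $H$. An edge $e$ belongs to $F(H,Z)$ exactly when its endpoints are not connected in $H/Z$ by edges lighter than $e$. The following facts are immediate.
\begin{itemize}
\item[(F1)] If $Z\subseteq Z'$, then $F(H,Z')\subseteq F(H,Z)\subseteq F(H,\emptyset)$.
\item[(F2)] Each tree of $F(H,Z)$ either contains exactly one vertex of $Z$, or spans a component of $H$ that avoids $Z$.
\item[(F3)] If $H$ is a spanning subgraph of $G$ that contains $F(G,Z)$, then $F(H,Z)=F(G,Z)$.
\end{itemize}
So it is safe to contract $F(G,Z)$, and doing so leaves at most $|Z|$ non-isolated vertices. Our aim is to compute $F(G,Z)$ for some small set $Z$.

\para{Levels and searches.}
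Let $H$ have $\nu$ vertices and $\mu$ edges, and let $Z_0$ be a set of its vertices. Fix an integer $1\le L\le L_{\max}:=\lfloor\frac14\log S\rfloor$ and put $t=2^L$. A function $g:V(H)\to\{1,\dots,t\}$ gives each vertex a \emph{level}. Vertices of $Z_0$ have level $L$. For any other vertex $v$, $\lev(v)$ is the largest $j\in\{1,\dots,L\}$ with $g(v)\le\deg(v)\,2^{L-j}$, or $0$ if there is none. Degrees are taken in $H$.

The \emph{search} from a vertex $v$ with $\lev(v)<L$ runs Prim's algorithm from $v$. It stops when it adds a vertex of level greater than $\lev(v)$, called the \emph{parent} of $v$, or when it exhausts the component of $v$. All vertices of the search other than the parent are \emph{scanned}, meaning that their adjacency lists are read. Let $\vol(v)$ be the sum of their degrees, and define
\[
c_g(v)=\begin{cases}
0 & \text{if } v\in Z_0,\\
t & \text{if } v\notin Z_0 \text{ and } \lev(v)=L,\\
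\min\{t,\vol(v)\} & \text{otherwise.}
\end{cases}
\]
By reading each degree before the corresponding list, we can evaluate $c_g(v)$ with $O(1+c_g(v))$ queries.

\begin{lemma}\label{lem:cost}
In $O(1)$ rounds, a single machine can find a function $g$, described by $O(t)$ words, such that $\sum_v c_g(v)\le 20L\mu$ w.h.p.
\end{lemma}

For a random $g$, a vertex $v$ has level $j$ with probability at most about $\deg(v)/2^j$, and its search then costs $\deg(v)+O(2^j)$ in expectation. So the expected total is $O(L\mu)$. Many searches can pass through the same vertices, so their costs are not independent. To get a bound with high probability, we test $O(\log n)$ candidates for $g$ on a sample of the vertices. The proof is in Appendix~\ref{apx:msf}.

\begin{algorithm}[t]
\caption{$\textsc{LeveledPrim}(H,Z_0,L)$}\label{alg:prim}
\begin{algorithmic}[1]
\State Choose $g$ by Lemma~\ref{lem:cost}, and compute $\lev(v)$ and $c_g(v)$ for all $v$.
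\State $Z\gets Z_0\cup\{v: c_g(v)=t\}$. Raise the level of every vertex of $Z$ to $L$.
\State With the new levels, run the search from every $v\notin Z$. Let $F$ be the set of all edges added.\label{l:final}
\State From each $v$, follow parents until reaching a vertex $x$ with no parent. If $x\in Z$, let $\rt(v)=x$. Otherwise let $\rt(v)$ be the smallest vertex of the component that $x$ exhausted.\label{l:chain}
\State \Return $(Z,F,\rt)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prim}
Algorithm~\ref{alg:prim} returns $Z\supseteq Z_0$ and $F=F(H,Z)$, and two vertices have the same root exactly when they are in the same tree of $F$. If $(\mu+\nu)L=O(T)$, then w.h.p.\ it runs in $O(1)$ rounds and $O(T)$ total space, and $|Z|\le|Z_0|+20L\mu/2^L$.
\end{lemma}

\begin{proof}
In Line~\ref{l:final}, the vertices of level $L$ are exactly those of $Z$, so none of them is scanned. Each edge of $F$ is thus the lightest edge leaving some vertex set disjoint from $Z$. By the cut property in $H/Z$, we have $F\subseteq F(H,Z)$. Every $v$ is connected to $\rt(v)$ in $F$. A root outside $Z$ is the smallest vertex of a component that avoids $Z$, so by (F2) different roots lie in different trees of $F(H,Z)$. Hence the two forests have the same components, and they are equal.

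Each vertex of $Z\setminus Z_0$ contributes $t$ to the sum in Lemma~\ref{lem:cost}, which bounds $|Z|$. Raising the levels of other vertices can only shorten a search. So in Line~\ref{l:final} the search from $v$ has volume at most $c_g(v)<t$. Levels increase strictly along parents, so Line~\ref{l:chain} takes at most $L$ steps per vertex. Every task costs $O(t)=O(S^{1/4})$, and the total cost is $O((\mu+\nu)L)$.
\end{proof}

\subsection{Reducing the Query Complexity}

Algorithm~\ref{alg:prim} pays a factor of $L$ on every edge. We can afford this only on graphs with $O(T/L)$ edges. We will run it twice, first on a sample of the edges and then on the edges that this sample fails to rule out.

\begin{definition}
Let $H$ be a spanning subgraph of $G$, and let $Z$ be a set of vertices. An edge $e$ of $G$ is \emph{$(H,Z)$-light} if its endpoints are not connected in $H/Z$ by edges lighter than $e$.
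\end{definition}

Every edge of $F(G,Z)$ is $(H,Z)$-light. The next lemma is the sampling lemma of~\cite{KKT}, with the remark that $Z$ may depend on the sample.

\begin{lemma}\label{lem:kkt}
Let $G$ have $\nu$ vertices, and let $H$ keep each edge independently with probability $1/L$. W.h.p., for all sets $Z$ at once, at most $2L(\nu+O(\log n))$ edges are $(H,Z)$-light.
\end{lemma}

\begin{proof}
An $(H,Z)$-light edge is $(H,\emptyset)$-light, so we may take $Z=\emptyset$. Reveal the coins in order of increasing weight. Whether an edge is light is known before its own coin is revealed. The sampled light edges form a forest, so there are fewer than $\nu$ of them. Let $h=\nu+\lceil a\log n\rceil$ for a large constant $a$. If there are more than $2Lh$ light edges, then $2Lh$ independent coins of bias $1/L$ gave fewer than $h$ heads. This has probability at most $e^{-h/4}$.
\end{proof}

\begin{lemma}\label{lem:light}
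Let $G$ have $O(T)$ edges. Suppose that Algorithm~\ref{alg:prim} has returned $Z$ on a spanning subgraph $H$ of $G$, with total cost $O(T)$. Then the $(H,Z)$-light edges of $G$ can be found in $O(1)$ rounds and $O(T)$ total space.
\end{lemma}

We prove this in Appendix~\ref{apx:light}. The idea is that for each weight $w$, any component formed by the edges of $H$ lighter than $w$ either meets $Z$ or is a prefix of one of the searches.

\begin{algorithm}[t]
\caption{$\textsc{Shrink}(G)$, where $G$ has $\nu\le T$ vertices and at most $T$ edges}\label{alg:shrink}
\begin{algorithmic}[1]
\State $L\gets\min\{\lfloor\sqrt{T/\nu}\rfloor,\,L_{\max}\}$
\State Let $H$ keep each edge of $G$ independently with probability $1/L$.
\State Let $Z$ be the set returned by $\textsc{LeveledPrim}(H,\emptyset,L)$.
\State Let $H'$ be the spanning subgraph of $G$ formed by the $(H,Z)$-light edges.
\State $(Z',F,\rt)\gets\textsc{LeveledPrim}(H',Z,L)$
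\State Output $F$. Contract $G$ according to $\rt$, and remove isolated vertices.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:shrink} is one phase of the final algorithm. Its last line contracts $G$ itself. An edge that is not light may still belong to the MSF, so it is set aside only for the current phase.

\begin{lemma}\label{lem:shrink}
Algorithm~\ref{alg:shrink} outputs and contracts a subforest of the MSF of $G$. If $T\ge n$, then w.h.p.\ it takes $O(1)$ rounds and $O(T)$ total space, and leaves at most $100\,T/2^L$ vertices.
\end{lemma}

\begin{proof}
By (F1), $F(G,Z')\subseteq F(G,Z)\subseteq E(H')$. By (F3) and Lemma~\ref{lem:prim}, $F=F(H',Z')=F(G,Z')$. So $F$ is part of the MSF of $G$, and by (F2) at most $|Z'|$ vertices remain.

We have $L\le\log n$ and $\nu L^2\le T$. W.h.p., $H$ has at most $2T/L$ edges by a Chernoff bound, and $H'$ has at most $2T/L+O(\log^2 n)\le 3T/L$ edges by Lemma~\ref{lem:kkt}. Lemmas~\ref{lem:prim} and~\ref{lem:light} now give the bounds on rounds and space. Lemma~\ref{lem:prim} also gives $|Z|\le 40T/2^L$ and $|Z'|\le|Z|+60T/2^L$.
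\end{proof}

Once the space per vertex is polynomial, we finish with the method of~\cite{AMPC}. Appendix~\ref{apx:msf} includes a proof of the form we need.

\begin{proposition}\label{prop:dense}
Let $T\ge n$, and let $G$ have at most $T$ edges and at most $200\,T/S^{1/4}$ vertices. W.h.p., its MSF and components can be computed in $O(1)$ rounds and $O(T)$ total space.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:msf}]
Let $T=2^{12}(m+n\log^{(k)}n)$. Repeat Algorithm~\ref{alg:shrink} until the graph is empty or a phase with $L=L_{\max}$ has been completed. Then apply Proposition~\ref{prop:dense}, whose hypothesis holds by Lemma~\ref{lem:shrink}.

To count the phases, let $s=T/\nu$ be the space per vertex. Initially $s\ge 2^{12}\log^{(k)}n$. A phase with $L<L_{\max}$ replaces $s$ by at least $2^{\lfloor\sqrt s\rfloor}/100$, and this is at least $(2s+1)^2$ when $s\ge2^{12}$. Two such phases therefore replace $s$ by at least $2^{2s}/100\ge 2^s$. After $2k$ of them we would have $s\ge n$, which forces $L=L_{\max}$. So there are at most $2k+1$ phases, and w.h.p.\ all of them succeed.

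Edges keep their original identifiers under contraction, and the edges output form the MSF. For connectivity, each input vertex stores the vertex into which it has been contracted, and updates it with one query after each contraction. A contracted vertex is named after one of its members, so the final values label the components. This bookkeeping takes $O(n)$ space.
\end{proof}

\section{Forest Connectivity}\label{sec:forest}

For integers $y\ge2$, let $A_1(y)=2^y$, and let $A_{k+1}(y)$ be the result of applying $A_k$ to $y$ a total of $y$ times. These functions increase in both $k$ and $y$, and
\begin{equation}\label{eq:ack}
A_k(y)\ge 2^y\ge 2y,\qquad A_{k+1}(y)\ge A_k(A_k(y))\ge 2^{A_k(y)},\qquad A_k(y)\ge 2^{k+1}.
\end{equation}
Let $\lambda_k(n)=\min\{y\ge2: A_k(y)\ge n\}$ and $\alpha(n)=\min\{k: A_k(2)\ge n\}$.

\begin{theorem}\label{thm:forest}
For every $1\le k\le\alpha(n)$, there is a randomized \AMPC{} algorithm that w.h.p.\ computes the connected components of an $n$-vertex forest in $O(k)$ rounds and total space $O(n\lambda_k(n))$. In particular, $O(\alpha(n))$ rounds suffice with total space $O(n)$.
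\end{theorem}

As in~\cite{AMPC,LLMU}, we first replace each tree that has an edge by its Euler tour~\cite{TV}, in $O(1)$ rounds and $O(n)$ space. It remains to label a set of disjoint oriented cycles of total length at most $2n$.

A \emph{sweep at rate $p$} marks each vertex independently with probability $p$. Each marked vertex walks forward to the next marked vertex, possibly itself. It stamps its identifier on itself and on the unmarked vertices it passes. A sweep costs $O(\ell)$ on a cycle of length $\ell$, whatever the value of $p$. Afterwards every vertex knows whether its cycle has a mark. If so, the cycle can be contracted to its marks. Each original vertex keeps a pointer to its current representative, which costs $O(n)$ per round.

\para{Long cycles.}
We begin with the shrinking step of~\cite{AMPC}. Sweep at rate $n^{-\epsilon/10}$ and contract every cycle that has a mark. W.h.p.\ each walk has length $O(n^{\epsilon/10}\log n)$, and each cycle longer than $n^{\epsilon/5}$ shrinks by a factor of at least $n^{\epsilon/10}/2$. After $O(1/\epsilon)$ repetitions, all cycles have length at most $n^{\epsilon/5}$.

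\para{Short cycles.}
A sweep at rate about $1/\ell$ would reduce a cycle of length $\ell$ to a few vertices, but $\ell$ is unknown. Algorithm~\ref{alg:cycles} therefore tries many rates at once. Each cycle has a \emph{budget}, known to all its vertices, which bounds the number of sweeps it may run. The sparsest sweep that marks the cycle determines how far it shrinks and what its new budget is. In the next iteration the rates are spaced more closely.

\begin{algorithm}[t]
\caption{$\textsc{LabelCycles}(k)$}\label{alg:cycles}
\begin{algorithmic}[1]
\State Give every cycle the budget $\lambda_k(n)$.
\For{$i=k-1,k-2,\dots,1$}
  \For{each cycle $C$, with budget $y$, in parallel}
    \State Let $y_0=y$, and $y_j=A_i(y_{j-1})$ for $j\ge1$.
    \State For all $1\le j<y$ with $y_j\le n$ in parallel, run sweep $j$ on $C$ at rate $1/y_j^2$.
    \If{some sweep marks a vertex of $C$}
      \State For the largest such $j$, contract $C$ to the marks of sweep $j$ and set its budget to $y_j$.
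    \EndIf
  \EndFor
\EndFor
\State Each vertex draws a rank from $\{1,\dots,n^3\}$, with ties broken by identifier, and walks forward until it meets a smaller rank or returns to itself. A vertex that returns labels its cycle.\label{l:elect}
\end{algorithmic}
\end{algorithm}

Line~\ref{l:elect} is the election rule of Chang and Roberts~\cite{CR}. Exactly one vertex per cycle returns, so the labels are correct. A walk takes at least $h$ steps with probability $O(1/h)$. On a cycle of length $\ell$, the line therefore costs $O(\ell\log 2\ell)$ in expectation, and $O(\ell^2)$ always.

\begin{lemma}\label{lem:cycles}
For a cycle of initial length $\ell_0$, each iteration of Algorithm~\ref{alg:cycles} has expected cost $O(\ell_0\lambda_k(n))$, and so does Line~\ref{l:elect}.
\end{lemma}

\begin{proof}
Let $\Phi_i$ be the length of the cycle times its budget after iteration $i$, and let $\Phi_k=\ell_0\lambda_k(n)$. Iteration $i$ costs $O(\Phi_{i+1})$. Suppose it starts with length $\ell$ and budget $y$. Sweep $j$ has $\ell/y_j^2$ marks in expectation, so by~\eqref{eq:ack},
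\[
\E[\Phi_i\mid \ell,y]\le \ell y+\sum_{j\ge1}\frac{\ell}{y_j}\le \ell y+\frac{2\ell}{y_1}\le(1+2^{-i})\,\Phi_{i+1}.
\]
Hence $\E[\Phi_i]\le e\,\Phi_k$ for all $i$, which proves the first claim.

Call the cycle \emph{$i$-good} if, after iteration $i$, its length $\ell$ and budget $y$ satisfy $\ell\le A_i(y)^4$. At the start it is $k$-good. If it is $1$-good, then $\log\ell\le4y$, and Line~\ref{l:elect} has expected cost $O(\Phi_1)$.

Suppose the cycle enters iteration $i$ while $(i+1)$-good, with length $\ell$ and budget $y$. Then $\ell\le A_{i+1}(y)^4=y_y^4$. Let $j\ge0$ be least with $\ell\le y_{j+1}^4=A_i(y_j)^4$, so that $j<y$. Lengths never grow, so the cycle is $i$-good whenever its new budget is at least $y_j$. This is automatic if $j=0$. If $j\ge1$, then $\ell>y_j^4\ge 2^i$, and sweep $j$ is run. It leaves no mark with probability at most $\exp(-\ell/y_j^2)\le\exp(-\sqrt\ell)$.

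If the cycle is not $1$-good, charge the cost of Line~\ref{l:elect} to the first iteration in which it stopped being good. The expected charge is
\[
O\Big(\sum_{i\ge1}\ \max_{\ell\ge2^i}\ \ell^2e^{-\sqrt\ell}\Big)=O\Big(\sum_{i\ge1}2^{-i}\Big)=O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Each iteration takes $O(1)$ rounds. Once the long cycles have been shrunk, the cycles evolve independently. At most $\log n$ values $y_j$ are at most $n$, so a single cycle costs $O(n^{2\epsilon/5})=O(S/\log n)$ in any round. By Lemma~\ref{lem:cycles} and a Chernoff bound, every round has total cost $O(n\lambda_k(n))$ w.h.p. For the last claim, note that $\lambda_{\alpha(n)}(n)=2$.
\end{proof}

\section{A Lower Bound for Local Algorithms}\label{sec:lower}

In this section the input is a disjoint union of oriented cycles. Each vertex has an independent uniform name in $[0,1]$ and private random bits. There is also a shared random string $\rho$.

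\begin{definition}\label{def:local}
In a \emph{local algorithm}, each vertex has a \emph{record}, which initially holds its name, its random bits, and pointers to itself and to its two neighbors. In each round, every vertex runs the same process. The process reads the record of its own vertex, and then adaptively reads other records by following pointers it has read. It sees all records as they were at the start of the round. Finally it adds messages to any records to which it has a pointer. Messages may contain pointers that the process has read, and pointers cannot be made in any other way. The output of a vertex is a function of $\rho$ and its final record.
\end{definition}

We charge one query for reading a whole record. Messages are free, records have unbounded size, and one process may make any number of queries. The algorithm may depend on $n$ and on the multiset of cycle lengths. What it cannot do is bring unrelated vertices together, as the sorting steps of Section~\ref{sec:msf} do. For connectivity, each vertex outputs a label. For spanning forest, it outputs whether its outgoing edge is dropped.

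\begin{theorem}\label{thm:lower}
Let $R\ge1$, $x\ge2$ and $n\ge A_{2R+4}(x)$ be integers. There is a disjoint union of cycles with $n$ vertices on which no $R$-round local algorithm with at most $xn$ expected queries per round finds the connected components, or a spanning forest, with probability at least $0.99$.
\end{theorem}

So a local algorithm that works on all unions of cycles in $R$ rounds needs $x\ge\lambda_{2R+4}(n)$. Since $A_{2R+4}(x)\le A_{2R+x+5}(2)$ by~\eqref{eq:ack}, a constant $x$ forces $R\ge\alpha(n)/2-O(1)$. Algorithm~\ref{alg:cycles} is local, and by Lemma~\ref{lem:cycles} it has $R=O(k)$ and $x=O(\lambda_k(n))$. Thus $\Theta(\alpha(n))$ is the round complexity of labeling cycles by a local algorithm with linearly many queries per round.

\para{Notation.}
We may assume that a process never reads a record twice, and that it halts in any situation for which it has no rule. The algorithm can then be run on a cycle $C_\ell$ of any length $\ell$, whose vertices we identify with $\mathbb Z_\ell$. Different cycles do not interact, and the law of the execution on $C_\ell$ is invariant under rotation.

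Let $Q_r(v)$ be the number of queries made by the process of $v$ in round $r$. Put $I_0(u)=\{u-1,u,u+1\}$, and for $r\ge1$ define
\[
J_r(v)=\bigcup_{u \text{ read by } v \text{ in round } r}I_{r-1}(u),\qquad
I_r(u)=\bigcup_{v:\ u\in J_r(v)}J_r(v).
\]
By induction, all pointers in the record of $u$ after round $r$ point into $I_r(u)$, and all these sets are arcs, where the whole cycle counts as an arc. Indeed, while a process runs, the part of $J_r(v)$ collected so far is an arc containing $v$, and the next vertex read lies in it. Also $I_{r-1}(u)\subseteq J_r(u)\subseteq I_r(u)$, and $w\in I_r(u)$ if and only if $u\in I_r(w)$. Let $p_r(\ell,a)$ be the probability that $|I_r(0)|>a$ on $C_\ell$.

In the \emph{$D$-truncated execution}, a process is halted as soon as it tries to read a record at distance more than $D$ from its vertex, and messages over distances greater than $D$ are dropped. A truncated record after $r$ rounds depends only on $\rho$ and on the names and random bits within distance $2rD+1$.

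The next two lemmas are proved in Appendix~\ref{apx:lower}. The first says that truncation changes little while long arcs are rare.

\begin{lemma}\label{lem:agree}
Let $0\le r\le R$, and let $W$ be an arc of $C_\ell$. Suppose no arc $J_i(w)$ with $i\le r$ and $|J_i(w)|>D$ comes within distance $2rD$ of $W$. Then the true and $D$-truncated records agree on $W$ after round $r$. If $a\le D$ and $|W|\le80RD$, this supposition fails with probability at most $90R\,p_r(\ell,a)$.
\end{lemma}

Call a pair $(a,k)$ \emph{$(r,\eta)$-quiet} if $p_r(\ell,a)\le\eta$ for all $a^2\le\ell\le A_k(a)$. The second lemma says that after one more round, a quiet range of lengths still contains a quiet range two levels lower in the Ackermann hierarchy.

\begin{lemma}\label{lem:step}
Let $1\le r\le R$, $k\ge1$, $a\ge 40R$ and $\eta\ge1/a$. Suppose that $(a,k+2)$ is $(r-1,\eta)$-quiet, and that $\E[Q_r(0)]\le a^3$ on the cycle of length $b=A_{k+2}(a)$. Then there is $a'\ge a$ with $A_k(a')\le b$ such that $(a',k)$ is $(r,5000R^2\eta)$-quiet.
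\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a_*=x(5000R^2)^{R+2}$ and $B=A_{2R+1}(a_*)$. By~\eqref{eq:ack}, $A_{2R+2}(x)$ is at least a tower of $2R+2$ twos with $x$ on top, which exceeds $a_*$. Hence $A_{2R+3}(x)\ge B$, and $n\ge2^B\ge B^5$.

For each $1\le k\le2R+1$ and each $a\ge a_*$ with $A_k(a)\le B$, the input contains $\lfloor n/(3Ra^2A_k(a))\rfloor\ge2$ cycles of length $A_k(a)$. These use at most $n/2$ vertices in all, and the remaining vertices form one more cycle. At least $n/(6Ra^2)$ vertices lie on cycles of length $A_k(a)$. On such a cycle, therefore, $\E[Q_r(0)]\le6Rxa^2\le a^3$ in every round $r$.

The pair $(a_*,2R+1)$ is $(0,1/a_*)$-quiet, because $|I_0(0)|=3$. Applying Lemma~\ref{lem:step} $R$ times gives an $(R,\eta)$-quiet pair $(a,1)$ with $a\ge a_*$, $2^a\le B$ and $\eta\le(5000R^2)^{-2}$. Take two input cycles of length $\ell=2^a$, and let $D=\lfloor\ell/(40R)\rfloor\ge a$. By Lemma~\ref{lem:agree}, the true and truncated outputs agree on both cycles except with probability $180R\eta<0.001$. Given $\rho$, a truncated output depends only on the vertices within distance $3RD<\ell/10$.

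For connectivity, let $u,u'$ be antipodal on the first cycle, and let $u''$ lie on the second. Given $\rho$, their truncated labels are independent and identically distributed. So in the truncated execution, $u$ agrees with $u'$ exactly as often as it agrees with $u''$. Success with probability $0.99$ would make the first probability at least $0.989$ and the second at most $0.011$, a contradiction.

For spanning forest, cut the first cycle into four equal arcs. Given $\rho$, let $\theta$ be the probability that the truncated execution drops an edge in a given arc. These events are independent for opposite arcs. So exactly one edge is dropped with probability at most $\min\{4\theta,1-\theta^2\}\le0.95$, and the algorithm succeeds with probability at most $0.951$.
\end{proof}

\section{Related Work}

\para{Adaptive massively parallel algorithms.}
The closest works are~\cite{AMPC,source,LLMU}, discussed above. The matching result of~\cite{source} was improved by Behnezhad~\cite{Beh}. Charikar, Ma and Tan~\cite{CMT} prove lower bounds of order $\log_S n$ for unrestricted \AMPC{} algorithms; these are constant when $S=n^\epsilon$. Telling one cycle from two takes $O(1)$ rounds and linear space~\cite{AMPC}. The instance in Theorem~\ref{thm:lower} differs in that it mixes cycles of many lengths.

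\para{Parallel minimum spanning forests.}
Cole, Klein and Tarjan~\cite{CKT} removed a factor of $2^{\log^* n}$ from the time of a linear-work PRAM algorithm by first computing only a partial solution. Pettie and Ramachandran~\cite{PR} also filter edges with partial forests of a sample. Algorithm~\ref{alg:shrink} follows the same principle, with $F(H,Z)$ as the partial solution.

\para{Inverse Ackermann bounds.}
Recursions like the one in Algorithm~\ref{alg:cycles} are known from range queries~\cite{AS} and from PRAM algorithms~\cite{BV}. Lemma~\ref{lem:step} finds a range of scales on which a round does little work. This is the pattern of the lower bounds for bounded-depth superconcentrators~\cite{DDPW,Pudlak} and for chaining on a PRAM~\cite{ChR}.

\section{Conclusion and Open Problems}

With linear total space and high probability, MSF and connectivity take $O(\log^* n)$ rounds of \AMPC, and forest connectivity takes $O(\alpha(n))$ rounds. We have not obtained constant rounds and linear space together. Theorem~\ref{thm:lower} rules this out for local algorithms, and for unrestricted algorithms it remains open.

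It is also open whether $O(\alpha(n))$ rounds suffice on general graphs. On a cycle, a sweep at any rate reaches every vertex at linear cost as soon as there is one mark. We know of no such operation for general graphs.

\appendix

\section{Deferred Proofs from Section~\ref{sec:msf}}\label{apx:msf}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Assume $\mu\ge1$, as otherwise any $g$ will do. Let the values of $g$ be uniform and $t$-wise independent. For example, evaluate a random polynomial of degree less than $t$ over the field with $2^{\lceil\log n\rceil}$ elements and keep $L$ bits. We first show that for every $v$,
\begin{equation}\label{eq:cost}
\E[c_g(v)]\le(2L+2)\deg(v).
\end{equation}
If $v$ is isolated or in $Z_0$, then $c_g(v)=0$. Otherwise let $v=v_0,v_1,\dots$ be the order in which Prim's algorithm visits the component of $v$. This order does not depend on $g$. Each $v_i$ has degree at least one, so $c_g(v)$ is determined by the values of $g$ on the first $t$ of these vertices. We may therefore treat $g$ as fully independent.

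For $u\notin Z_0$ and $1\le j\le L$, we have $\Pr[\lev(u)\ge j]=\min\{1,\deg(u)/2^j\}$. Condition on $\lev(v)=j<L$, and let $q_i=\Pr[\lev(v_i)>j]$ for $i\ge1$. The vertex $v_i$ is scanned with probability $\prod_{h=1}^{i}(1-q_h)$. If this is positive, then $q_i<1$, and so $\deg(v_i)=2^{j+1}q_i$. Thus
\[
\E[\vol(v)\mid\lev(v)=j]\le\deg(v)+2^{j+1}\sum_{i\ge1}q_i\prod_{h=1}^{i-1}(1-q_h)\le\deg(v)+2^{j+1},
\]
because the terms of the sum are probabilities of disjoint events. Since $\Pr[\lev(v)=j]\le\deg(v)/2^j$ for $0\le j\le L$,
\[
\E[c_g(v)]\le\deg(v)+\sum_{j=0}^{L-1}\frac{\deg(v)}{2^j}\,2^{j+1}+\frac{\deg(v)}{t}\,t,
\]
which is~\eqref{eq:cost}.

Let $Y_g=\frac1{2\mu}\sum_v c_g(v)$. By~\eqref{eq:cost} and Markov's inequality, $Y_g\le4L+4$ with probability at least $1/2$. The machine draws $\Theta(\log n)$ independent candidates for $g$, and w.h.p.\ one of them satisfies this bound.

Now $Y_g$ is the mean of $c_g(v)/\deg(v)\in[0,t]$ when $v$ is a random endpoint of a random edge. The machine draws $\Theta(t^2\log n)$ such vertices and computes the sample mean for each candidate. By Hoeffding's inequality, w.h.p.\ every sample mean is within $1$ of the corresponding $Y_g$. The candidate with the least sample mean then has $Y_g\le4L+6\le10L$. The machine uses $O(t^3\log^2n)=O(S)$ queries and words of memory.
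\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $\nu$ be the number of vertices and $\tau=\lfloor S^{1/10}\rfloor$, so that $\nu\tau^2=O(T)$. Keep the graph simple, with adjacency lists sorted by weight. Put each vertex in $Z$ independently with probability $a\log n/\tau$, for a large constant $a$. From each vertex outside $Z$, run Prim's algorithm until it adds a vertex of $Z$ or exhausts its component.

W.h.p.\ every search visits at most $\tau$ vertices. It then needs only the first $\tau$ entries of each list, and costs $O(\tau^2)$. These are the searches of Algorithm~\ref{alg:prim} with only two levels. By the first paragraph of the proof of Lemma~\ref{lem:prim}, they find $F(G,Z)$ and label its trees. We output this forest and contract it. W.h.p.\ at most $|Z|=O((1+\nu/\tau)\log n)$ non-isolated vertices remain. After $O(1/\epsilon)$ repetitions there are at most $\sqrt S$ of them, and one machine finishes the computation.
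\end{proof}

\section{Computing Light Edges}\label{apx:light}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
For a vertex $u$ and a weight $w$, let $K(u,w)$ be the component of $u$ in the subgraph of $H$ formed by the edges lighter than $w$. Let $\nm(u,w)$ be a special symbol $\star$ if $K(u,w)$ meets $Z$, and the smallest vertex of $K(u,w)$ otherwise. An edge $uv$ of weight $w$ is $(H,Z)$-light exactly when $\nm(u,w)\ne\nm(v,w)$. So it suffices to evaluate $\nm$ on $2|E(G)|$ pairs. We use two batched successor searches.

Consider the search from a vertex $x\notin Z$ in Line~\ref{l:final} of Algorithm~\ref{alg:prim}. Say it visits $x=x_0,x_1,\dots,x_h$, and adds $x_i$ by an edge of weight $w_i$. If it exhausts its component, append $w_{h+1}=\infty$ to this list of weights. Let $\beta(x)$ be the largest weight in the list. For $x\in Z$, let $\beta(x)=\infty$. For $x\notin Z$ there are two cases.
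\begin{itemize}
\item[(a)] If $\beta(x)<w$, then $x$ has a parent, and the parent lies in $K(x,w)$.
\item[(b)] If $\beta(x)\ge w$, let $i$ be the first index with $w_i\ge w$. The set $\{x_0,\dots,x_{i-1}\}$ is connected by edges lighter than $w$, and by Prim's rule no such edge leaves it. So it equals $K(x,w)$. All its vertices were scanned, so it avoids $Z$.
\end{itemize}

\para{Finding the right search.}
Let $u=u_0,u_1,\dots$ be the chain of parents followed from $u$ in Line~\ref{l:chain}. Its last vertex has $\beta=\infty$. Write the record $(u,\beta(u_i),u_i)$ for every $i$ such that $\beta(u_i)$ exceeds all earlier values on the chain. The question $(u,w)$ then returns the first vertex $x$ on the chain with $\beta(x)\ge w$. By (a), $K(u,w)=K(x,w)$.

\para{Finding the right prefix.}
If $x\in Z$, then $\nm(u,w)=\star$. For each $x\notin Z$, write the record $(x,w_i,\min\{x_0,\dots,x_{i-1}\})$ for every $i$ such that $w_i$ exceeds all earlier weights in its list. By (b), the question $(x,w)$ returns $\nm(x,w)=\nm(u,w)$.

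The number of records is at most proportional to the total length of the chains and searches, which is $O(T)$. There are $O(T)$ questions, so both steps take $O(1)$ rounds.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:lower}}\label{apx:lower}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
We show by induction on $i$ that after round $i$, the records agree within distance $2(r-i)D$ of $W$. This is clear for $i=0$. Let $i\ge1$, and let $u$ be such a vertex. If $\dist(w,u)\le D$, then $|J_i(w)|\le D$ by assumption. So the true process of $w$ reads and writes only within distance $D$ of $w$. The records there agree by induction, so the truncated process behaves in the same way. If $\dist(w,u)>D$, the true process of $w$ does not write to $u$, since $J_i(w)$ would then contain $u$ and have more than $D$ vertices. In the truncated execution such a message is dropped. Hence $u$ receives the same messages in both executions.

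If the supposition fails, then at least $D$ vertices $u$ within distance $(2R+1)D$ of $W$ have $|I_r(u)|>D\ge a$. There are at most $86RD$ vertices within that distance of $W$, and Markov's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We find a range of scales on which round $r$ does little work on $C_b$, and then carry this over to shorter cycles. Write $Q$ for $Q_r(0)$ on $C_b$.

\para{Choosing the range.}
Let $M=a^5$, $z_0=a$ and $z_j=A_k(A_k(z_{j-1}))$. With $h=A_{k+1}(a)\ge2^a\ge2M+2$, we have $b\ge A_{k+1}(h)\ge z_{M+1}$. Put $q_j=z_j/(8a)$. Since $\E[Q]\le a^3$, some $1\le j\le M$ satisfies
\[
\E\big[Q\cdot\one\{q_j\le Q<q_{j+1}\}\big]\le a^{-2}.
\]
Let $a'=z_j$ and $q=q_j$. Then $A_k(a')\le z_{j+1}\le b$. Fix any $\ell$ with $(a')^2\le\ell\le A_k(a')$. By~\eqref{eq:ack}, $z_{j+1}\ge2^\ell$. Markov's inequality and $\ell\ge a^2$ give $\ell\cdot\Pr[Q\ge q_{j+1}]\le8a^4\ell/2^\ell\le a^{-2}$. Therefore
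\begin{equation}\label{eq:little}
\E\big[\min\{Q,\ell\}\cdot\one\{Q\ge q\}\big]\le2a^{-2}.
\end{equation}

\para{An event common to both cycles.}
Let $D=\lfloor\ell/(40R)\rfloor$, so that $D\ge a'$ and $\ell\le80RD$. Let $\tilde Q(v)$ be the number of queries that $v$ makes in round $r$ of the $D$-truncated execution. Let $X_u$ be the event that some vertex $v$ has
\[
\tilde Q(v)\ge q\qquad\text{and}\qquad\dist(u,v)\le\min\{D,\,4a\tilde Q(v)\}.
\]
This event is determined by $\rho$ and by the vertices within distance $3RD$ of $u$. They form a path of fewer than $\ell/2$ vertices, on $C_\ell$ and on $C_b$ alike. So $\Pr[X_u]$ is the same on the two cycles.

On $C_b$, apply Lemma~\ref{lem:agree} after round $r-1$ to the vertices within distance $2D$ of $u$. Except with probability $90R\eta$, we get $\tilde Q(v)\le Q_r(v)$ for all $v$ within distance $D$ of $u$. A union bound over $v$, rotation invariance and~\eqref{eq:little} give
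\begin{equation}\label{eq:X}
\Pr[X_u]\le90R\eta+\E\big[\min\{2D+1,\,8aQ+1\}\cdot\one\{Q\ge q\}\big]\le90R\eta+\frac{18}{a}\le108R\eta.
\end{equation}

\para{The execution on $C_\ell$.}
Call a vertex $w$ \emph{bad} if $|I_{r-1}(w)|>a$. Since $a^2\le\ell\le b$, the expected number of bad vertices is at most $\eta\ell$. Call an arc \emph{dense} if at least half of its vertices are bad. We exclude two events.
\begin{itemize}
\item There are more than $D/2$ bad vertices. By Markov's inequality, this has probability at most $160R\eta$.
\item The vertex $0$ lies in a dense arc. Take a minimal family of dense arcs whose union is that of all dense arcs. It covers each vertex at most twice, so the size of the union is at most four times the number of bad vertices. By rotation invariance, the event has probability at most $4\eta$.
\end{itemize}
Assume that neither occurs. Then no arc $J_i(w)$ with $i<r$ has more than $D$ vertices, because all of them would be bad. By Lemma~\ref{lem:agree}, the true and truncated records agree everywhere after round $r-1$.

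If $w\in I_{r-1}(u)$ is not bad, then $u\in I_{r-1}(w)$ gives $\dist(u,w)<a$. So each query in round $r$ adds at most $2a$ vertices that are not bad to the arc of its process. If this arc is not dense after $h'$ queries, it therefore has at most $4ah'$ vertices.

Now suppose that $|I_r(0)|>a'$. The set $I_r(0)$ is the union of at most two of the arcs $J_r(v)$ through $0$. So one of them, say $J=J_r(v)$, has more than $a'/2$ vertices.

If $|J|\le D$, the process of $v$ is not halted, and $\tilde Q(v)=Q_r(v)$. The arc $J$ contains $0$ and so is not dense. Hence $a'/2<|J|\le4a\tilde Q(v)$, and $X_0$ holds.

If $|J|>D$, consider the first moment at which the arc of the process has more than $D$ vertices. All queries up to then were within distance $D$ of $v$, so the truncated process makes them too. This arc is not dense, since there are at most $D/2$ bad vertices. Hence $4a\tilde Q(v)>D\ge a'$, and $X_u$ holds for all $2D+1$ vertices $u$ within distance $D$ of $v$. By Markov's inequality, the probability that so many of the events $X_u$ hold is at most $\frac{\ell}{2D}\Pr[X_0]\le40R\Pr[X_0]$.

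Adding up and using~\eqref{eq:X},
\[
p_r(\ell,a')\le160R\eta+4\eta+(1+40R)\cdot108R\eta\le5000R^2\eta.\qedhere
\]
\end{proof}

\end{document}
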